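# Detuning of a Shafting from a Frequency Band as a Problem of Combinatorial Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unbranched shafting with fixed moments of inertia and $m$ freely variable positive stiffnesses. The set of stiffness vectors for which a given band contains no natural frequency is shown to have the homotopy type of an explicit cube complex. This gives a criterion for passing from one detuned design to another without resonance, the sharp bound $2^m$ for the total Betti number of the set, and exact connectivity thresholds for a free shafting with equal discs.

**1.** Consider an elastic shafting made of discs with fixed moments of inertia $I_0,\dots,I_m$ $(m\ge2)$, in which discs $j-1$ and $j$ are joined by a spring of stiffness $u_j$. Either both ends are free, or one is clamped $(I_0=\infty)$. Write $\lambda_1<\dots<\lambda_m$ for the squares of the nonzero natural frequencies. Suppose that the squares of the exciting frequencies fill a band $[\alpha,\beta]$, $0<\alpha<\beta$, and put
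$$\kappa=\beta/\alpha,\qquad \delta=(\beta-\alpha)/(\beta+\alpha).$$

The **antiresonance region** $K$ consists of all vectors $u>0$ for which no $\lambda_i$ lies in the band. It is the disjoint union of open sets $K_0,\dots,K_m$, where on $K_k$ exactly $k$ of the $\lambda_i$ lie below $\alpha$. A continuous path in $K$ will be called a **retuning**.

Glazman and Mitin ([1]) treated the zone $(0,\beta)$ and based their detuning algorithm on the convexity of its antiresonance region, whose interior is $K_0$. We ask what replaces convexity for the other $K_k$. In particular, can two designs with the same $k$ always be retuned into one another?

A criterion for the possibility of detuning was given in ([2]). It is well known that resonances divide a design space into pieces ([3]), and band constraints are handled numerically in structural optimization (see, for example, ([4])). Extremal ratios and gaps of eigenvalues were studied in ([5],[6]), and critical points of gaps in ([7]). For $m=2$ our question reduces to finding the least value of $\lambda_2/\lambda_1$, which is contained in ([8]). The topology of the set of tridiagonal matrices with a prescribed spectrum is also known ([9],[10]), but there all the entries vary. I know of no earlier determination of the topology of $K_k$ for general $m$ and $k$, even of its components.

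This note finds the homotopy type of every $K_k$, for all moments of inertia and all bands (Nos. 2–7). From it we obtain a test for retuning (No. 8) and a sharp bound on the homology (No. 9). For a free shafting with equal discs, $k$ is the only obstruction to retuning precisely when the ratio of the extreme exciting frequencies is less than $\sqrt3$. At $\sqrt3$ the number of components of $K$ jumps from $m+1$ to an exponential in $m$. Higher homology appears much earlier, at $\delta\sim\pi/(2m)$ (No. 10).

**2.** Put $p_j=1/u_j$. The amplitudes $x_j$ of the torques in the springs satisfy
$$Lx=\lambda\,\mathrm{diag}(p)\,x,\qquad (Lx,x)=\sum_{j=0}^m\frac{(x_{j+1}-x_j)^2}{I_j},\quad x_0=x_{m+1}=0. \tag{1}$$

A **cell** is a sequence $\sigma=(\sigma_1,\dots,\sigma_k)$ of subsets of $\{1,\dots,m\}$, each a singleton $\{j\}$ or a pair $\{j,j+1\}$, with $\max\sigma_i<\min\sigma_{i+1}$. We identify it with the cube $\prod_i\operatorname{conv}\sigma_i\subset\mathbb R^k$, whose dimension is the number of pairs. These cubes form a complex $C_k$, the discretized configuration space of $k$ points on a path ([11]). A vertex $S=(j_1,\dots,j_k)$ stands for a design in which the springs $j_i$ are very soft and the others very stiff. An edge exchanges the roles of two neighbouring springs.

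Given $\sigma$, delete from $L$ the rows and columns of the singletons, and then take the Schur complement eliminating the indices that do not occur in $\sigma$. Mechanically, the former springs are removed and the latter are made rigid. Let $L_\sigma$ be the resulting positive definite matrix, indexed by the members of the pairs, and let $D$ be its diagonal part. Put
$$\rho(\sigma)=\operatorname{dist}\bigl(1,\ \operatorname{spec}D^{-1}L_\sigma\bigr),$$
and put $\rho(\sigma)=1$ for a vertex.

**Theorem 1.** *The cells with $\rho(\sigma)>\delta$ form a subcomplex $C_k(\delta)$ of $C_k$, and $K_k$ is homotopy equivalent to $C_k(\delta)$.*

The sets $K_0$ and $K_m$ are nonempty and convex, being given by $\mathrm{diag}(u)\succ\beta L^{-1}$ and $0\prec\mathrm{diag}(u)\prec\alpha L^{-1}$. Since $C_0$ and $C_m$ are points, we may assume $0<k<m$.

We may also assume that both ends are free. In the clamped case let $H$ be the diagonal matrix formed from the positive vector $L^{-1}(1,0,\dots,0,1)^T$. The row sums of $HLH$ vanish, except for the first and last, which are positive. Thus $HLH$ is the matrix (1) of a free shafting. Replacing $L,p$ by $HLH,H^2p$ changes neither the $\lambda_i$ nor the $\rho(\sigma)$.

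**3.** Put $t_0=0$ and $t_{j+1}=t_j+I_j$. Then (1) describes a string fixed at $t_0,t_{m+1}$, with beads of masses $p_j$ at the points $t_j$. A mode is a function $x(t)$, linear between beads, with $x(t_j)=x_j$ and
$$x'(t_j-0)-x'(t_j+0)=\lambda p_jx_j. \tag{2}$$
We shall deform the mode and recover the masses from (2). This is the idea of the parametrization in ([1]), applied here to modes with nodes.

We allow zero masses, setting $\lambda_i(p)=\infty$ if fewer than $i$ masses are positive. By the oscillation theorem ([12]), the finite eigenvalues are simple, and the $i$-th mode has exactly $i-1$ interior zeros, at each of which it changes sign. Let $\Lambda(z,z')\in(0,\infty]$ be the first eigenvalue of the piece of string clamped at $z$ and $z'$. It does not increase when the interval or the masses grow. The functions $1/\lambda_i$ and $1/\Lambda$ are continuous.

Two elementary facts will be used.

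(A) Let $B$ be a metric space, and let an open subset of $B\times\mathbb R$ have intervals as its sections over points of $B$. Then its projection onto its image in $B$ is a homotopy equivalence. Indeed, a partition of unity gives a continuous section, onto which the set contracts linearly. Here and below an interval may be empty.

(B) A relatively open subset of a convex polytope is homotopy equivalent to its intersection with the interior. Indeed, push each point toward a fixed interior point by a small, continuously varying amount.

Let $Z=\{p\ge0:\lambda_k(p)=1,\ \lambda_{k+1}(p)>\kappa\}$. By homogeneity, $K_k$ is homeomorphic to the product of $Z\cap\{p>0\}$ and an interval. Radial projection identifies $Z$ with a relatively open subset of a simplex. Hence $K_k\simeq Z$ by (B).

Let $E$ be the set of pairs $(p,z)$ with $p\ge0$, $\lambda_k(p)=1$, $t_0=z_0<z_1<\dots<z_k<z_{k+1}=t_{m+1}$, and
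$$\Lambda(z_i,z_{i+1})>\kappa\qquad(i=0,\dots,k). \tag{3}$$
By the maximin principle, (3) implies $p\in Z$. Every $p\in Z$ occurs: take for $z$ the nodes of the $(k+1)$-st mode or, if only $k$ masses are positive, their positions. The set $E$ is open in $Z\times\mathbb R^k$.

From now on $x$ is the $k$-th mode, and $t_0=w_0<w_1<\dots<w_k=t_{m+1}$ are its zeros. Since $\Lambda(w_{i-1},w_i)=1<\kappa$, each nodal interval contains one of the points $z_1,\dots,z_k$. Therefore
$$w_{i-1}<z_i<w_i.$$
Fix $p,z_1,\dots,z_{i-1}$. If two values of $z_i$ can be completed to points of $E$, so can every intermediate value, by using the completion of the smaller one. Eliminating $z_k,\dots,z_1$ in turn by (A), we obtain $E\simeq Z\simeq K_k$.

Write $x(t)=\sum_jh_j(t)x_j$, where the $h_j$ are the hat functions of linear interpolation. We say that bead $j$ **carries** $z_i$ if
$$h_j(z_i)x_j/x(z_i)\ge\tfrac12 .$$
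Each $z_i$ is carried by one bead or by two adjacent beads, and its carriers lie in $(w_{i-1},w_i)$. If $t_j$ lies in this interval and $t_j<z_i<t_{j+1}$, then $j$ carries $z_i$ exactly when
$$x_{j+1}/x_j\le(t_{j+1}-z_i)/(z_i-t_j). \tag{4}$$
Equality means that $j+1$ is also a carrier. For a cell $\sigma$, let $E_\sigma$ be the closed subset of $E$ on which, for every $i$, all beads of $\sigma_i$ carry $z_i$.

**Theorem 2.** *The set $E_\sigma$ is contractible if $\rho(\sigma)>\delta$, and is empty otherwise.*

Let us first deduce Theorem 1. If $\sigma'$ is a face of $\sigma$, then $E_\sigma\subset E_{\sigma'}$, so $C_k(\delta)$ is a subcomplex. We use the nerve theorem ([13], Theorem 10.6): a complex covered by finitely many subcomplexes, all of whose nonempty intersections are contractible, is homotopy equivalent to the nerve of the cover. It applies to finite closed semialgebraic covers of locally closed semialgebraic sets, since these admit compatible triangulations ([14]).

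The sets $E_S$, where $S$ runs over the vertices, cover $E$. Given a family of vertices, let $\sigma_i$ be the set of their $i$-th entries. By Theorem 2, the corresponding sets $E_S$ meet exactly when $\sigma$ is a cell of $C_k(\delta)$, and their intersection is then the contractible set $E_\sigma$.

Now cover $C_k(\delta)$ by the sets $\{q\in C_k(\delta):\|q-S\|_\infty\le\frac12\}$. If $q$ belongs to the sets of the same family, then $\sigma$ is a face of the smallest cell containing $q$. So these sets too meet exactly when $\sigma$ is a cell of $C_k(\delta)$, and their intersection is star-shaped about the centre of $\sigma$. The two nerves coincide, which proves Theorem 1. The component of $E$ containing $E_S$ corresponds to the component of $C_k(\delta)$ containing $S$.

**4.** We turn to Theorem 2. For $0\le i\le k$, the $i$-th **span** is $[t_a,t_b]$, where $a=\max\sigma_i$ and $b=\min\sigma_{i+1}$. We put $a=0$ for $i=0$ and $b=m+1$ for $i=k$, and omit all terms referring to a bead at a fixed end. On $E_\sigma$ the only zero of $x$ in the span is $w_i$, and the beads $a<l<b$ lie in $(z_i,z_{i+1})$. Our first deformation removes their masses.

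Multiply these masses by $1-s$, $0\le s\le1$. On the span define $x$ by (2) with $\lambda=1$, keeping $x(w_i)=0$ and $x'(w_i)$ fixed. By Sturm comparison, no other zero appears in the span. Outside the span continue $x$ by positive multiples of the original mode, and define $p_a,p_b$ by (2). Differentiating (2) in $s$ and applying Green's identity gives $\sum\dot p_jx_j^2=0$ on each nodal interval. Thus, with $\mu_l=-\dot p_l\ge0$ for $a<l<b$,
$$\dot p_ax_a^2=\sum_{t_a<t_l<w_i}\mu_lx_l^2,\qquad \dot p_bx_b^2=\sum_{w_i<t_l<t_b}\mu_lx_l^2. \tag{5}$$
In particular, $p$ stays nonnegative. Since $x$ keeps its $k-1$ nodes, $\lambda_k(p)=1$ throughout.

If $z_i>t_a$, move $z_i$ toward $t_a$ so that $1/(z_i-t_a)-\kappa p_a$ stays constant. If $z_{i+1}<t_b$, move $z_{i+1}$ so that $1/(t_b-z_{i+1})-\kappa p_b$ stays constant. In all other cases leave the points $z$ fixed. These rules are continuous in the initial data, including at $z_i=t_a$ and $z_{i+1}=t_b$.

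The beads of $\sigma$ remain carriers. Outside the span $x$ is only rescaled. If $z_i>t_a$, then $\sigma_i=\{a\}$, and in (4) with $j=a$ the left side does not increase, while the right side does not decrease. The other end is symmetric.

Condition (3) for a piece means that the form $\int y'^2dt-\kappa\sum p_jy_j^2$ is positive definite on the functions that vanish at its ends and are linear between beads. If $z_i>t_a$, then $z_i$ and $p_a$ enter the form of $(z_{i-1},z_i)$ only through the term
$$\bigl(1/(z_i-t_a)-\kappa p_a\bigr)y_a^2. \tag{6}$$
Hence the forms of all pieces other than $(z_i,z_{i+1})$ are unchanged.

It remains to show that $\Lambda=\Lambda(z_i,z_{i+1})$ cannot fall to $\kappa$. It suffices to prove $\dot\Lambda\ge0$ whenever $\kappa<\Lambda<\infty$. Let $y>0$ be the first mode of this piece, normalized by $\sum p_jy_j^2=1$ over its interior beads. With the same range of summation,
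$$\dot\Lambda=y'(z_i)^2\dot z_i-y'(z_{i+1})^2\dot z_{i+1}-\Lambda\sum\dot p_jy_j^2 .$$
If $z_i>t_a$, extend $y$ linearly to $t_a$. Then
$$y'(z_i)^2\dot z_i=-\kappa\dot p_ay_a^2\ge-\Lambda\dot p_ay_a^2,$$
and similarly at $b$. In every case, therefore,
$$\dot\Lambda\ge\Lambda\Bigl(\sum_{a<l<b}\mu_ly_l^2-\dot p_ay_a^2-\dot p_by_b^2\Bigr). \tag{7}$$

Take $x>0$ on $[z_i,w_i)$, where $i\ge1$. There the Wronskian $y'x-yx'$ is constant between beads and has jumps $-(\Lambda-1)p_jx_jy_j\le0$. Its value at $w_i$ is $-y(w_i)x'(w_i)\ge0$. So it is nonnegative, and $y/x$ is nondecreasing from the value $0$ at $z_i$. It follows that
$$|y_a/x_a|\le|y_l/x_l|\qquad(t_a<t_l<w_i).$$
For $z_i\le t_a$ this is immediate. For $z_i>t_a$ we use in addition (4), which says that $|y_a/x_a|\le y_{a+1}/x_{a+1}$. The corresponding inequality holds between $w_i$ and $t_b$. By (5), the right side of (7) is nonnegative.

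Treating the spans in turn, we obtain a deformation retraction of $E_\sigma$ onto its subset $E'_\sigma$ on which all beads outside $\sigma$ have zero mass.

**5.** Our second deformation acts on $E'_\sigma$ and brings $z_i$ to $t_a$ whenever $\sigma_i=\{a\}$. Suppose that $z=z_i>t_a$. Let $\theta\in[0,1/\kappa)$ be the initial value of $1/\Lambda(z_i,z_{i+1})$, and move $z$ uniformly to $t_a$. If $\theta=0$, as is always the case for $i=k$, change nothing else. All conditions are then plainly preserved.

If $\theta>0$, then $b$ is the only bead of positive mass in $(z_i,z_{i+1})$, and
$$p_b=\theta\Bigl(\frac1{t_b-z}+\frac1{z_{i+1}-t_b}\Bigr). \tag{8}$$
Move $w=w_i$ so that $1/(t_b-w)-\theta/(t_b-z)$ stays constant. As $z$ decreases, so does $w$. Since $\theta<1$, the difference $1/(t_b-w)-1/(t_b-z)$ increases, so $z<w<t_b$ throughout.

Keep $x$ linear on the span, with zero at $w$, and rescale it outside. By (2), the quantities $p_a-1/(w-t_a)$ and $p_b-1/(t_b-w)$ stay constant. Thus $p_a$ increases and (8) persists, so that $p_b>0$ and $\Lambda(z_i,z_{i+1})$ is unchanged. The coefficient in (6) increases as $z$ decreases, because
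$$\frac d{dz}\Bigl(\frac1{z-t_a}-\frac\kappa{w-t_a}\Bigr)=-\frac1{(z-t_a)^2}+\frac{\kappa\theta}{(w-t_a)^2}\Bigl(\frac{t_b-w}{t_b-z}\Bigr)^2<0 .$$
At the final moment the form of $(z_{i-1},z_i)$ is restricted to $y_a=0$, and is still positive definite.

Inequality (4) persists, since $x_{a+1}/x_a=(w-t_{a+1})/(w-t_a)$ decreases. The other points $z$ lie outside the span and keep their carriers.

The deformation is continuous in the initial data, also at $\theta=0$, and it extends by the identity to $z_i\le t_a$. Apply it and its mirror image to each singleton. We obtain a deformation retraction of $E'_\sigma$ onto the set $T_\sigma\subset E'_\sigma$ on which $z_i=t_a$ for all singletons $\sigma_i=\{a\}$.

**6.** We show that $T_\sigma$ is empty or contractible. A point of it is determined by the amplitudes $X_j=|x_j|>0$ at the beads of $\sigma$, normalized by $\sum X_j=1$. Indeed, $x$ is linear between these beads and its sign alternates from one $\sigma_i$ to the next. The masses are given by (2), and for a pair the point $z_i$ is given by equality in (4).

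The constraints on $X>0$ are the open conditions (3) and the inequalities $p_jX_j\ge0$. The latter are linear in $X$, and are strict when all $X_j$ are equal. By (B) we may replace them by $p_j>0$. At singletons this holds automatically.

Use as coordinates the ratios $\xi_i=X_{j+1}/X_j$ for the pairs $\sigma_i=\{j,j+1\}$, and the ratios $v_i=X_b/X_a$ for the spans $0<i<k$. The constraints now separate by spans. For a span of length $d$ between two pairs put $v=v_i$ and
$$D_a=\frac1{I_{a-1}}+\frac1d,\qquad D_b=\frac1{I_b}+\frac1d,\qquad e=\frac1{I_{a-1}\xi_i},\qquad f=\frac{\xi_{i+1}}{I_b}.$$
Here $D_a,D_b$ are diagonal entries of $L_\sigma$. Formula (2) gives
$$p_a=D_a-e+\frac vd,\qquad p_b=D_b-f+\frac1{vd}. \tag{9}$$
Equality in (4) gives $1/(t_a-z_i)+1/d=D_a+e$, and likewise at $b$. With $P=\mathrm{diag}(p_a,p_b)$, the constraints of the span are therefore
$$P\succ0,\qquad \kappa P\prec M_+,\qquad\text{where } M_\pm=\begin{pmatrix}D_a\pm e&-1/d\\-1/d&D_b\pm f\end{pmatrix}. \tag{10}$$

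If only $\sigma_i$ is a pair, the constraints are $0<\kappa p_a<D_a+e$, with $v=0$ in (9) when $i=k$. These are linear in $(e,v)$. The case in which only $\sigma_{i+1}$ is a pair is symmetric. A span adjoining no pair imposes nothing.

For fixed $\xi$, each $v_i$ ranges over an interval, since $p_a,p_b$ are monotone and convex in $v$. Eliminate the $v_i$ by (A). A span adjoining one pair then confines the corresponding $\xi$ to an interval. A span adjoining two pairs confines $(e,f)$ to an open set $R$.

We claim that the horizontal and vertical sections of $R$, and both its projections, are intervals. Formula (9) describes exactly the diagonal matrices $P$ for which $P-M_-$ is positive semidefinite and singular. Let $R_1$ be the set of $(e,f)$ for which some diagonal $P\succ0$ satisfies $M_-\preceq P$ and $\kappa P\prec M_+$. Let $R_2$ be the set on which $M_-$ has a positive eigenvalue. Then
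$$R=R_1\cap R_2 .$$
For the inclusion from left to right, evaluate $M_-$ on the kernel of $P-M_-$. For the converse, multiply $P$ by the largest eigenvalue of $P^{-1}M_-$, which lies in $(0,1]$.

Both sets are open; for $R_1$, enlarge $P$ slightly. The set $R_1$ is preserved by increasing $e$ or $f$, and $R_2$ by decreasing them. Hence the sections of $R$ are intervals. Moreover, $R_1\cup R_2$ is the whole positive quadrant, since $M_+\succ0$ and any small $P$ will serve when $M_-\preceq0$. By connectedness, a line $e=\mathrm{const}$ meets $R$ exactly when it meets both $R_1$ and $R_2$. This confines $e$ to the intersection of two intervals. The same holds for $f$, and the claim follows.

Now eliminate the $\xi_i$ by (A), starting from the last. At each step the last variable is confined to an open interval $J$, and is possibly tied to the preceding variable by a relation $R$. Its sections are thus intervals. The part of $R$ over $J$ has interval sections and projects onto an interval, so it is connected. Its other projection, which is the new constraint on the preceding variable, is again an interval. The process ends with a point or with the empty set.

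**7.** It remains to decide when $T_\sigma$ is nonempty. Write $L_\sigma=D-N-N'$, where $N$ contains the couplings $1/I_j$ within pairs, and $N'$ the couplings $1/d$ across spans between two pairs. The matrix $N^{-1}$ is nonnegative. The matrix $N^{-1}N'$ is nilpotent, since it moves the right member of a pair to the right member of the next pair, and the left member to the left member of the preceding pair. Hence
$$G=(N-N')^{-1}D=\sum_{n\ge0}(N^{-1}N')^nN^{-1}D \tag{11}$$
has nonnegative entries.

Changing the signs of symmetric off-diagonal entries of a tridiagonal matrix does not change its spectrum. Therefore the spectrum of $D^{-1}L_\sigma$ is symmetric about $1$, and the spectral radius of $G$ is $1/\rho(\sigma)$. All these matrices split into blocks corresponding to the maximal **runs** of consecutive pairs in $\sigma$. Each block of $G$ is irreducible, because (11) joins, in both directions, the left member of each pair to the right members of that pair and of all later pairs of the run.

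Suppose that the constraints of No. 6 are satisfied. On a span between two pairs, (10) yields $v'>0$ such that
$$D_a+e-\kappa p_a>v'/d,\qquad D_b+f-\kappa p_b>1/(v'd).$$
Put $\bar v=(\kappa v+v')/(\kappa+1)$. Substituting (9), and using $\delta=(\kappa-1)/(\kappa+1)$ and the convexity of $1/v$, we get
$$e>\delta D_a+\bar v/d,\qquad f>\delta D_b+1/(\bar vd).$$
On a span adjoining one pair we get $e>\delta D_a$ or $f>\delta D_b$. A positive vector $\bar X$ with ratios $\xi_i,\bar v_i$ along each run therefore satisfies $(N-N')\bar X>\delta D\bar X$. Hence $\bar X>\delta G\bar X$, and $\rho(\sigma)>\delta$.

Conversely, let $\rho(\sigma)>\delta$. On each run take for $X$ the Perron vector of $G$. Then $(N-N')X=\rho'DX$ on that run, where $\rho'>\delta$, and $\rho'<1$ because $L_\sigma\succ0$. Set the amplitudes at singletons provisionally equal to zero. Formula (9) gives $p_j=(1-\rho')D_j>0$ on the run. The matrix $M_+-\kappa P$ of a span, or its $1\times1$ analogue, maps the positive vector of amplitudes to the vector with entries
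$$\bigl(1+\rho'-\kappa(1-\rho')\bigr)D_jX_j>0 .$$
Being symmetric with nonpositive off-diagonal entries, it is positive definite. These strict inequalities persist when the singletons receive small positive amplitudes. So $T_\sigma\ne\varnothing$, and Theorems 2 and 1 are proved.

**8.** We can now answer the question of No. 1. Given $u\in K_k$, take for $z_1,\dots,z_k$ the nodes of its $(k+1)$-st mode, and choose a carrier $j_i$ of each. Call the vertex $(j_1,\dots,j_k)$ a **label** of $u$. By No. 3, two designs can be retuned into one another exactly when their labels are joined by a path of edges in $C_k(\delta)$.

Consider the edge that moves the $i$-th entry between $j$ and $j+1$. With $j_0=0$ and $j_{k+1}=m+1$, put
$$J'=I_{j_{i-1}}+\dots+I_{j-1},\qquad J''=I_{j+1}+\dots+I_{j_{i+1}-1}.$$
These are the moments of inertia of the two rigid groups between which disc $j$ is transferred. Computing $\rho$ from the $2\times2$ matrix $L_\sigma$, we find that the move is admissible exactly when
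$$\frac{J'}{J'+I_j}\cdot\frac{J''}{J''+I_j}>\delta^2. \tag{12}$$
In particular, an admissible move remains admissible if $j_{i-1}$ decreases or $j_{i+1}$ increases.

A **left sweep** takes $i=1,\dots,k$ in turn and decreases $j_i$ by unit steps as long as (12) permits. A **right sweep** takes $i=k,\dots,1$ and increases $j_i$ in the same way.

**Theorem 3.** *Each component of $C_k(\delta)$ has a coordinatewise least vertex. Alternating sweeps find it, from any vertex of the component, in $O(m^4)$ rational operations and comparisons. Two designs in $K_k$ can be retuned into one another if and only if their labels lead to the same least vertex.*

Let a right sweep take $l$ to $r$, and let the next left sweep take $r$ to $l'$. We have $l'\le l$, by induction on $i$. Indeed, the $i$-th entry travelled from $l_i$ to $r_i$ with neighbours $l_{i-1},r_{i+1}$, so it can return with neighbours $l'_{i-1}\le l_{i-1}$ and $r_{i+1}$. The sum of the entries takes only $k(m-k)+1$ values. Hence $l'=l$ after $O(m^2)$ sweeps, each requiring $O(m^2)$ tests.

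At that point the $i$-th entry, with neighbours $l_{i-1},r_{i+1}$, can move neither below $l_i$ nor above $r_i$. No vertex $S$ with $l\le S\le r$ offers it more distant neighbours. Thus no admissible edge leaves this box, and $l$ is the least vertex of its component.

**9.** The splitting of $L_\sigma$ into runs also controls the homology.

**Theorem 4.** *Over any field, the sum of the Betti numbers of $K_k$ is at most $\binom mk$, and hence that of $K$ is at most $2^m$. Equality holds when $\beta/\alpha$ is sufficiently large.*

We use descending links, as in ([15]), and an argument about systems of intervals that is familiar from ([16]). Filter the cellular chain complex of $C_k(\delta)$ by the sum of the entries of the top vertex of a cell. A cell with top vertex $S$ is determined by the set $F\subset\{1,\dots,k\}$ of positions of its pairs. These sets form a simplicial complex $\Delta_S$, and the graded chain complex is the direct sum of the shifted augmented chain complexes of the $\Delta_S$.

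A set $F$ is a face of $\Delta_S$ exactly when each of its maximal runs is a face. So the minimal nonfaces are intervals of integers. It suffices to show that any complex with this property has reduced homology of total rank at most one.

We argue by induction on $k$, the case $k=0$ being clear. If $1$ belongs to no minimal nonface, the complex is a cone. Otherwise it belongs to exactly one, say $\{1,\dots,n\}$. The faces $F$ for which $F\cup\{1\}$ is also a face span an acyclic subcomplex of the augmented chain complex. The remaining faces have the form $\{2,\dots,n\}\cup F'$. Here $F'$ runs over a complex on $\{n+1,\dots,k\}$ whose minimal nonfaces are again intervals. This completes the induction.

Finally, for $\delta$ close to $1$ no edge satisfies (12), and $C_k(\delta)$ consists of $\binom mk$ points.

**10.** For equal discs the thresholds can be computed exactly. Put
$$\delta_n=\sin\frac{\pi}{4n+2}\qquad(n=0,1,2,\dots).$$

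**Theorem 5.** *Let both ends be free and let $I_0=\dots=I_m$.*

1°. *For $1\le n\le m/2$, all the $K_k$ are $(n-1)$-connected if and only if $\delta<\delta_n$. If $\delta_n\le\delta<\delta_{n-1}$, the group $\widetilde H_{n-1}(K_{m-n};\mathbb Z)$ is free of rank at least $m-2n+1$.*

2°. *All the $K_k$ are contractible if and only if $\delta<\delta_{\lfloor m/2\rfloor}$.*

3°. *The region $K$ has exactly $m+1$ components if $\beta/\alpha<3$, and at least $2^{\lfloor(m+1)/3\rfloor}$ components if $\beta/\alpha\ge3$.*

The full complex $C_k$ is contractible: move the first coordinate to $1$, then the second to $2$, and so on.

Take $I_j=1$, and let $\sigma$ have $n$ pairs. Since $D_j\le2$, the nonzero entries of $D^{-1/2}ND^{-1/2}$ are at least $\frac12$. The nonzero entries of $D^{-1/2}N'D^{-1/2}$ equal $1/(d+1)\le\frac12$. By (11), the spectral radius of $G$ is at most its value when all $2n-1$ of these couplings equal $\frac12$. The tridiagonal matrix with zero diagonal and these couplings has eigenvalues $\cos\frac{j\pi}{2n+1}$, $1\le j\le2n$, whose least modulus is $\delta_n$. Thus $\rho(\sigma)\ge\delta_n$. Equality holds when the pairs fill $2n$ consecutive indices and every other index is a singleton. There are $m-2n+1$ such cells in $C_{m-n}$.

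If $\delta<\delta_n$, then $C_k(\delta)$ contains the $n$-skeleton of $C_k$, and so is $(n-1)$-connected. If $\delta_n\le\delta<\delta_{n-1}$, then $C_{m-n}(\delta)$ is obtained from the contractible $n$-dimensional complex $C_{m-n}$ by removing at least $m-2n+1$ open $n$-cells. The exact sequence of the pair gives the stated homology. Any $\delta\ge\delta_n$ lies in $[\delta_{n'},\delta_{n'-1})$ for some $1\le n'\le n$, which completes the proof of 1°. No cell has dimension greater than $m/2$, so 2° follows as well.

Since $\delta_1=\frac12$ corresponds to $\beta/\alpha=3$, the first part of 3° is the case $n=1$ of 1°. For the second part, regard a vertex as a division of the $m+1$ discs into consecutive rigid groups. Suppose that each group has one or two discs, and that no two groups of two are adjacent. Every edge at this vertex then has $J'=J''=1$ and violates (12) when $\delta\ge\frac12$. The vertex is therefore a component by itself. Concatenating the patterns $(2,1)$ and $(1,1,1)$, and completing with single discs, gives $2^{\lfloor(m+1)/3\rfloor}$ such vertices.

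## References cited

1. I. M. Glazman, V. N. Mitin, DAN, **169**, No. 5 (1966).
2. I. M. Glazman, L. I. Shteinvolf, Izv. AN SSSR, ser. mekh. i mashinostr., No. 4, 126 (1964).
3. E. H. Johnson, AIAA J., **14**, 259 (1976).
4. B. B. Chaudhary, B. Pandey, B. Ouyang, S. Deng, arXiv:2610.31996 (2026).
5. J. B. Keller, SIAM J. Appl. Math., **31**, 485 (1976).
6. M. S. Ashbaugh, E. M. Harrell, R. Svirsky, Pacific J. Math., **147**, 1 (1991).
7. A. El Soufi, N. Moukadem, arXiv:math/0506195 (2005).
8. G. E. Forsythe, E. G. Straus, Proc. Amer. Math. Soc., **6**, 340 (1955).
9. C. Tomei, Duke Math. J., **51**, 981 (1984).
10. D. Martínez Torres, arXiv:2609.05733 (2026).
11. A. Abrams, *Configuration Spaces and Braid Groups of Graphs*, thesis, University of California, Berkeley, 2000.
12. F. R. Gantmacher, M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.
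13. A. Björner, Topological methods, in *Handbook of Combinatorics*, Elsevier, 1995.
14. S. Łojasiewicz, Ann. Scuola Norm. Sup. Pisa (3), **18**, 449 (1964).
15. M. Bestvina, N. Brady, Invent. Math., **129**, 445 (1997).
16. E. Babson, P. Hersh, Trans. Amer. Math. Soc., **357**, 509 (2005).
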